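# Lower Bounds for Piecewise Linear Partitioning in Stochastic Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birge's partitioning method solves a stochastic linear program by optimizing over one region of linearity at a time. With $d$ first-period variables, $k$ scenarios and fixed constraint matrices, it visits $O(k^d)$ regions. We construct two-stage simple recourse problems on which it visits at least $(2k)^d$. The worst case remains $\Theta(k^d)$ if each iteration selects the best region within a fixed number of pivots. Selecting the best of all regions that contain the current point can still require $\Omega(k^{d-1})$ iterations, with simple recourse and nondegenerate iterates. For every fixed $r$, so can searching all regions within $r$ successive contacts of the current one; these last examples are degenerate and use general fixed recourse. In all the examples the matrices are independent of $k$, while the right-hand sides and one small cost coefficient depend on $k$. Each example also has an improving path of length $O(k)$.

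Subject classification: Stochastic programming; large scale systems programming.

---

Birge [1982] gave two algorithms for multi-stage stochastic linear programs. The first is nested Benders decomposition. The second, in the manner of Rosen [1963], fixes an optimal basis in every scenario, optimizes over the region where these bases stay feasible, and then pivots into a better region. Birge argued that it terminates because there are finitely many regions. His two-stage implementation needed fewer passes than decomposition on all five test problems that the codes solved.

We ask how many regions this method can visit, and how much a wider search can save. The regime of interest has small period problems and many scenarios. We therefore fix the matrices and let the number $k$ of scenarios grow.

Earlier results do not settle this question. Murty [1980] showed that a parametric linear program can have exponentially many pieces as its size grows, but with a single parameter the growth in $k$ is only linear. For the simplex method on $d$-polytopes with $N$ facets, the constructions of Klee and Minty [1972], Jeroslow [1973] and Amenta and Ziegler [1999] give paths of order $N^{\lfloor d/2\rfloor}$. Balogh et al. [2004] found monotone paths with $N^{2-o(1)}$ turns in arrangements of $N$ lines. These paths follow edges, and the bounds do not cover a method that optimizes over entire neighboring regions. Related methods, such as those of Griewank and Walther [2019] and Černý, Hladík and Rada [2019], are proved finite by counting regions. We know of no earlier lower bound superlinear in $k$ for the rules considered here.

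Section 1 states the rules and two upper bounds. Section 2 builds a counter out of recourse constraints. It is a deformed product in the sense of Amenta and Ziegler. Section 3 uses it to obtain the exact exponent for Birge's rule and for bounded pivot search. Section 4 treats searches over all neighboring regions, which could advance every digit of the counter at once. We prevent this with one extra variable that changes at every iteration and is shared by all the digits. Friedmann [2009] and Fearnley [2010] used a comparable idea, a fast component that delays slow ones, against policy iteration.

## 1. Problem Formulation

Two periods suffice for the lower bounds. We consider

$$\min_{x\in X}\ f(x)=c_1x+\frac1k\sum_{i=1}^k Q(\xi^i+Bx),\qquad Q(v)=\min\{c_2y: Ay=v,\ y\ge0\}, \tag{1}$$

where $X\subset R^d$ is a polytope, $A$ has full row rank, and $f$ is finite on $X$. A translation and slack variables put (1) in Birge's form with $T=2$. The problem has *simple recourse* if $A=[I,-I]$.

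Choose a dual feasible basis of $A$ for each scenario. The associated *region* is the set of $x\in X$ at which all the chosen bases are primal feasible. We distinguish regions by their bases and discard empty ones. The objective is affine on each region.

**The partitioning method.**

*Step 0.* Minimize $c_1x$ over $X$. Let $R$ be a region containing the solution.

*Step 1.* Minimize $f$ over $R$, obtaining $x(R)$.

*Step 2.* If the selection rule finds a region with a smaller minimum, make it the current region $R$ and go to Step 1. Otherwise stop.

A region is *visited* when it becomes current. We study four selection rules.

* **Rule F.** List lexicographically the pairs (row, scenario) whose basic variable vanishes at $x(R)$. Try the dual simplex pivot for each pair in turn, and accept the first improvement. This is Algorithm 2 of Birge [1982].
* **Rule P$_r$.** Select the best region obtained by exchanging at most $r$ basic columns in total.
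* **Rule A.** Select the best region containing $x(R)$.
* **Rule N$_r$.** Select the best region at the end of a chain $R=R_0,R_1,\dots,R_r$ in which consecutive regions intersect. A variant requires $x(R_{i-1})\in R_i$, and so looks $r$ iterations ahead.

The following example shows that a wider search than Rule F is sometimes necessary.

**Example.** Let $k=1$, $\xi^1=0$, $B=I$, $X=[-2,2]\times[-1,1]$ and $c_1=(-1,-1)$. Let $A$ have columns

$$(1,0),\ (1,1),\ (0,1),\ (-1,0),\ (0,-1)$$

with costs $4,5,2,-2,0$. Then $f(x)$ is $2x_1$ plus the gauge of the pentagon with these vertices. The dual feasible bases are the cyclically consecutive pairs of columns, and $f$ takes the values $3,3,1,-1,1$ on the columns.

Step 0 gives $(2,1)$, inside the cone of the first two columns. Step 1 moves to the origin. Neither neighboring cone improves, so Rule F stops with value $0$, although $f(-2,0)=-2$.

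**Proposition 1.** *Fix $d$, $A$, $B$ and the constraint matrix of $X$.*

*(a) Every rule visits $O(k^d)$ regions.*

*(b) Suppose there are $V$ dual feasible bases, each with positive reduced costs on all nonbasic columns. From any region, an optimum can be reached in at most $k(V-1)$ improving moves, each to a region containing the current minimizer.*

*Proof.* (a) All regions are bounded by a common family of $O(k)$ hyperplanes. Each regional minimum is attained at a point determined by $d$ of them, and the minima strictly decrease.

(b) Let $x^*$ be optimal and let $x=x(R)$ be nonoptimal. For small $\epsilon>0$, each scenario has a dual feasible basis that is primal feasible on the segment from $x$ to $x_\epsilon=x+\epsilon(x^*-x)$. Keep the current basis whenever it has this property. The resulting region contains $x$ and the better point $x_\epsilon$.

Suppose a scenario changes basis. The old basis is infeasible at $x_\epsilon$, so by complementary slackness its dual solution is not optimal there. The new affine dual value thus equals the old one at $x$ and exceeds it at $x_\epsilon$. It therefore exceeds it at $x^*$. Hence no scenario returns to a basis. ■

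Part (b) is a form of the acyclicity argument of Edelsbrunner [1990]. All the programs constructed below satisfy its hypothesis, so their long paths are due to the selection rules.

## 2. A Counter Built from Recourse Constraints

A *term* is a maximum $\max\{\ell_1,\dots,\ell_m\}$ of affine functions of $x$, called its *pieces*. Two terms have the same *type* if corresponding pieces differ only by constants. A *wall* $\ell=0$ is represented by the term $\max\{0,\ell\}$.

**Proposition 2.** *Let $z$ be a coordinate of $x$. Take any family of terms, partitioned into groups of at most $k$ terms of one type. There is a program (1) with the following properties.*

*(a) Its regions correspond to choices of one piece in each term, and consist of the points of $X$ where the chosen pieces are maximal.*

*(b) Step 0 minimizes $z$. If $\max_R z>\max_{R'}z$, then $R$ is better than $R'$. If $z$ has a unique maximizer on $R$, that point is $x(R)$.*

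*(c) The matrices $A$ and $B$ depend only on the types of the groups. If all terms are walls, the recourse is simple, with one row per group and one further row.*

*Proof.* For each group use a recourse block

$$\min\ \eta y_1,\qquad y_1-y_h=\ell_h(x)-\ell_1(x)\quad(h=2,\dots,m),\qquad y\ge0,$$

with $\eta>0$. Each basis omits one variable $y_h$, whose reduced cost is $\eta$. That basis is primal feasible exactly where $\ell_h$ is maximal. Assign the terms of a group to different scenarios. In any remaining scenarios, choose the constants so that $\ell_1$ is strictly maximal throughout $X$.

Set $c_1x=z$. Add a row $y^+-y^-=U-2z$, with unit cost on $y^+$ and with $U>2\max_Xz$. Then $f=U-z+\eta\Theta$, where $\Theta$ is independent of $\eta$ and affine on each region. The regions have finitely many vertices. For small $\eta$, any strict inequality in $z$ between two vertices therefore gives the opposite strict inequality in $f$. This proves (b). ■

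We now describe the common frame of the examples. The variables are $z_1,\dots,z_n$ and a scalar $w$ in an interval $W$. In Section 3, $w$ is omitted. We apply Proposition 2 with $z=z_n$, and put $z_0=0$.

Choose an even integer $K\ge2$ and numbers $M\ge2$, $C\ge1$. Define

$$H_j=C\,(8M(K+1))^j,\qquad e_g=(-1)^g\ \ (1\le g\le K),\qquad e_0=e_1,\quad e_{K+1}=e_K.$$

For $1\le j\le n$ and $0\le g\le K+1$, let

$$s_{j,g}=z_j-\Big(g-\frac{K+1}{2}\Big)H_j-Me_gz_{j-1}. \tag{2}$$

The first-period polytope is

$$X=\{(z,w):\ w\in W,\ s_{j,0}\ge0,\ s_{j,K+1}\le0\ \text{ for all }j\}.$$

We call $j$ a *level*. For $1\le g\le K$, *band* $(j,g)$ is a nonempty family of terms in the variables $s=s_{j,g}$ and $w$. We require that, for all $w\in W$, each term have one piece that is strictly maximal whenever $s\le-C$, and another that is strictly maximal whenever $s\ge C$. The indices $g=0$ and $g=K+1$ are *boundary bands*.

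Induction gives $|z_j|\le(K+1)H_j$ on $X$, and hence $M|z_{j-1}|\le H_j/8$. The zones $|s_{j,g}|\le C$ of one level are therefore disjoint in $X$, and they are ordered by $g$.

Given a direction $\sigma=\pm1$, the *near* piece of a term is the one maximal for $\sigma s\le-C$. The *far* piece is the one maximal for $\sigma s\ge C$. In a region, a band is *closed* if all its terms use their near pieces, and *passed* if all use their far pieces.

Each region determines the following data, computed from level $n$ downward with $\sigma_n=1$.

* Level $j$ *faces* the first band among $1,\dots,K$, taken in direction $\sigma_j$, that is not passed. If all are passed, it faces the boundary band ahead and is *finished*.
* If the faced band is $g$, the *progress* $p_j$ is $g$ for $\sigma_j=1$ and $K+1-g$ for $\sigma_j=-1$. The next direction is $\sigma_{j-1}=\sigma_je_g$.
* The function $\psi_j(w)$ is the largest value of $\sigma_js$ allowed by the pieces chosen in the faced band. It is $0$ for a finished level. In all cases $|\psi_j|\le C$.

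We compare progress vectors $p=(p_n,\dots,p_1)$ lexicographically.

**Proposition 3.** *Let $R$ be a region, and fix $w$ in its projection on $W$. Then $z_n$ has a unique maximizer in $R$ with this $w$. At that point $\sigma_js=\psi_j(w)$ in the faced band of every level, and*

$$z_n=\text{constant}+\sum_jM^{n-j}H_jp_j+\Psi(w),\qquad \Psi(w)=\sum_jM^{n-j}\psi_j(w). \tag{3}$$

*The constant is independent of $R$. A region with greater progress is better.*

*Proof.* Since the zones are ordered, the constraints of level $j$ confine a point either to one zone or to the space between two consecutive bands. For the given $w$ and any admissible $z_{j-1}$, they allow a nonempty interval of values of $z_j$. Its end in direction $\sigma_j$ satisfies

$$\sigma_jz_j=\Big(p_j-\frac{K+1}2\Big)H_j+M\sigma_{j-1}z_{j-1}+\psi_j(w).$$

Induction on $j$ gives uniqueness and (3).

Suppose two progress vectors first differ at level $j$. That level contributes a difference of at least $M^{n-j}H_j$ to (3). The lower progress terms differ by at most

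$$\sum_{i<j}M^{n-i}KH_i<\tfrac18M^{n-j}H_j.$$

The values of $\Psi$ differ by at most $4CM^{n-1}<\frac18M^{n-j}H_j$. ■

**Proposition 4.** *In the initial region, every level faces a closed band with progress $1$.*

*Suppose that $j$ is the lowest unfinished level of a region, and change only its faced band, making it passed. If $p_j<K$, level $j$ now faces its next band, which is closed, and every lower level faces a closed band with progress $1$. If $p_j=K$, levels $1,\dots,j$ are now finished.*

*Proof.* Suppose levels $1,\dots,i$ are finished and $\sigma_i$ is reversed. The passed bands of level $i$ become closed. The level now faces the band next to the boundary that it faced before. These two bands have the same sign $e$, so $\sigma_{i-1}$ is reversed as well. The argument repeats down to level $1$.

The minimizers of $z_n$ on $X$ lie on boundary bands. They belong only to the region in which all levels would be finished for $\sigma_n=-1$. Reversal gives the first assertion.

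Passing a band with $p_j<K$ changes the faced sign $e$ and so reverses $\sigma_{j-1}$. Passing the last band leaves that sign unchanged. ■

Thus a sequence of regions that always works on the lowest unfinished level counts through every vector in $\{1,\dots,K\}^n$. We shall force each rule to do this.

## 3. Searches Based on Pivots

**Proposition 5.** *For all $d,k\ge1$, there is a simple recourse problem with $d$ first-period variables, $2d+1$ recourse rows and $k$ scenarios on which Rule F visits at least $(2k)^d$ regions. The matrices depend only on $d$ and have entries in $\{0,\pm1,\pm2\}$.*

*Proof.* Take $n=d$, $M=2$, $C=1$ and $K=2k$. Each band is the single wall $s=0$. Group the walls by level and by $e_g$. This gives $2d$ rows with $k$ walls each. Number the rows in increasing order of level.

By Proposition 3, exactly one wall binds at $x(R)$ in each unfinished level, and no other wall binds. The first listed pair belongs to the lowest unfinished level. Its pivot passes the faced band and increases the progress, so it is accepted. Proposition 4 completes the proof. ■

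This program has $(2k+1)^d$ regions. For fixed $d$, Birge's algorithm therefore visits a fraction of them that tends to one.

The method of Van Slyke and Wets [1969] needs only two cuts on the same program when $\eta$ is small. With any single optimality cut, the master objective is a small perturbation of $U-z_n$. All these objectives have the same unique minimizer on $X$, and the cut generated at that point proves optimality.

**Proposition 6.** *For $d,r\ge1$ and $k\ge2r$, there is a problem with the same matrices on which Rule P$_r$ visits at least $(2\lfloor k/(2r)\rfloor)^d$ regions.*

*Proof.* Take $n=d$, $M=2$, $C=r$ and $K=2\lfloor k/(2r)\rfloor$. Each band consists of the $2r$ walls

$$s=-r+\tfrac12,\ -r+\tfrac32,\ \dots,\ r-\tfrac12.$$

Each row then has $Kr\le k$ walls. If $t_j$ walls of the faced band have been crossed, then $\psi_j=t_j-r+\frac12$.

We maintain the following condition: the lowest unfinished level $j$ has $t_j\in\{0,r\}$, and all higher levels face closed bands. Let $R^*$ be obtained by crossing the next $r$ walls of level $j$. By Proposition 4, $R^*$ satisfies the condition again unless all its levels are finished. We show that it is the unique best candidate.

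A candidate with greater progress than $R$ must cross all remaining walls of some faced band. With $r$ pivots this is possible only at level $j$ with $t_j=r$, and the candidate is then $R^*$. This settles the case $t_j=r$.

If $t_j=0$, any candidate as good as $R$ has the same progress. Its gain in $z_n$ is

$$\sum_{l\ge j}2^{n-l}(t'_l-t_l),\qquad\text{where }\ \sum_{l\ge j}|t'_l-t_l|\le r.$$

The gain is uniquely maximized by spending all $r$ pivots at level $j$. ■

Together with Proposition 1, these results show that Rules F and P$_r$ have worst case $\Theta(k^d)$ for fixed $d$ and $r$.

## 4. Searches Based on Neighboring Regions

Rule A defeats the preceding examples, because it can cross a binding wall at every level simultaneously. We now arrange that crossing such a wall at a higher level restricts $w$. The lowest unfinished level will always gain more from moving $w$ elsewhere.

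**Proposition 7.** *For $d,k\ge2$, there is a simple recourse problem with $d$ first-period variables, $4d-5$ recourse rows and $k$ scenarios on which Rule A visits at least $(2\lfloor k/2\rfloor)^{d-1}$ regions. The matrices depend only on $d$ and have entries in $\{0,\pm1,\pm2\}$. Exactly $d$ constraints of the region bind at every iterate before the last.*

*Proof.* Take $n=d-1$, $W=[1,n+1]$, $M=2$, $C=n+2$, $K=2\lfloor k/2\rfloor$ and $\delta=2^{-n-1}$.

Band $(1,g)$ is the wall $s=(-1)^gw$. Since $K$ is even, an unfinished first level has $\psi_1=(-1)^{p_1}w$ in either direction.

For $j\ge2$, each band consists of four walls, $s=U^\pm$ and $s=D^\pm$, where

$$U^\pm=(w-j)\pm\delta,\qquad D^\pm=-(w-j)\pm\delta.$$

This set of functions is invariant under negation, so we may use the same names with $\sigma_js$ in place of $s$. There are $4n-2$ groups, each with at most $K$ walls.

A closed band at level $l\ge2$ has $\psi_l=-|w-l|-\delta$. At a value $w^\circ\ne l$, exactly one of its walls binds: $D^-$ if $w^\circ>l$, and $U^-$ if $w^\circ<l$. Crossing that wall has two effects:

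$$w\text{ is confined to the side of }l\text{ containing }w^\circ,\qquad \psi_l\text{ rises by at most }2\delta. \tag{4}$$

We show that the method stays in the following four states. Here $j$ is the lowest unfinished level, and all higher levels face closed bands.

| State | Condition | $\psi_j$ | Optimal $w$ |
|---|---|---|---|
| (a) | $j=1$, $p_1$ odd | $-w$ | $1$ |
| (b) | $j=1$, $p_1$ even | $w$ | $n+1$ |
| (c) | $j\ge2$, only $D^-$ crossed | $\min\{U^-,D^+\}$ | $j+\delta$ |
| (d) | $j\ge2$, all but $U^+$ crossed | $U^+$ | $n+1$ |

In (c) and (d), the region requires $w\ge j$. The weight $2^{n-j}$ exceeds the sum of the weights of all higher levels by one. Hence $\Psi$, extended to $W$ by the displayed formulas, decreases at rate at least one away from the listed value of $w$. This proves the last column.

Each level has one binding constraint, except that level $j$ has two in state (c). A bound on $w$ binds in the other three states. The total is always $n+1=d$.

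The initial state is (a). We claim that the transitions are:

* (a) to (b);
* (c) to (d), at the same level;
* (b) or (d) to (a), if $p_j<K$;
* (b) or (d) to (c) at level $j+1$, if $p_j=K$ and $j<n$.

In (a), (b) and (d), the move crosses the last wall of the faced band. In (c), it crosses $U^-$ and $D^+$. A move into (c) also crosses $D^-$ at level $j+1$. All these walls bind at the current point.

Let $R^*$ be the claimed successor, $j^*$ its lowest unfinished level, and $w^*$ its optimal value of $w$. Let $R'\ne R^*$ contain the current point. Only one wall binds at each level above $j$, so $R'$ passes no band there. If $R'$ fails to cross the last wall in (a), (b) or (d), it has smaller progress than $R^*$. We may therefore assume that they have equal progress, and compare $\Psi$.

The regions can differ at level $j^*$ only in a move into (c) or (d). In a move into (c), the alternative is a closed band, and

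$$-|w-j^*|-\delta\le-|w-j^*-\delta|.$$

In a move into (d), every alternative has $\psi_{j^*}\le U^+$. In both cases the inequality is strict at $w^*$. Thus $R'$ is worse if it agrees with $R^*$ above level $j^*$.

Otherwise $R'$ crosses a binding wall at some level $l>j^*$. In every listed transition, $w^*$ and the current $w$ lie on opposite sides of $l$, and $|w^*-l|\ge1-\delta$. By (4), the restriction on $w$ loses at least $1-\delta$ in $\Psi$. All such crossings together gain less than $2^n\delta=\frac12$. So $R'$ is again worse.

The transitions follow, and by Proposition 4 every progress vector in $\{1,\dots,K\}^n$ occurs. ■

Already with two scenarios, Rule A can thus visit $2^{d-1}$ regions. We next show that no fixed depth of search removes the exponent $d-1$.

**Proposition 8.** *For $d\ge2$, $r\ge1$ and $k\ge r+1$, there is a program (1) with $d$ first-period variables, $O(rd^2)$ recourse rows and $k$ scenarios on which both versions of Rule N$_r$ visit at least*

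$$\big(2\lfloor k/(r+1)\rfloor\big)^{d-1}$$

*regions. The matrices depend only on $d$ and $r$.*

*Proof.* Put $n=d-1$, $q=r+1$, $W=[1,2n]$ and $K=2\lfloor k/q\rfloor$. Let

$$E=4nq,\qquad \Delta=3E,\qquad C=q\Delta,\qquad M=8C,$$

and define

$$\gamma(u)=|u|+\frac1{2n}\sum_{a=1}^{2n}\Big(|u|-a+\frac12\Big)^+ .$$

This convex function has slopes of absolute value between $1$ and $2$. For an integer $c\in W$, the breakpoints of $\gamma(w-c)$ in $W$ are $c$ and the half-integers. Each interval of linearity therefore contains at most one integer.

A *gate* with *center* $(s,w)=(b,c)$ consists of the $q$ terms

$$\max\{\,b-s,\ \ i\gamma(w-c),\ \ s-b\,\},\qquad i=1,\dots,q, \tag{5}$$

with $\gamma$ written as the maximum of its affine pieces. We call these the *middle* pieces.

Each band contains $q$ gates, with heights $b$ spaced $\Delta$ apart and symmetric about zero. Along the whole of level $j$, the values of $c$ alternate between $2j-1$ and $2j$. Since $q\gamma(w-c)<E$ on $W$, the gates occupy disjoint zones $|s-b|<E$, and the requirement on bands holds.

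Group the terms by $j$, $e_g$ and $i$. There are $2nq$ groups. Each contains $Kq/2\le k$ terms with $4n+4$ pieces. This gives the stated dimensions.

As with bands, a gate is *closed* or *passed* if all its terms use near or far pieces, respectively. Otherwise it is *entered*. We need two facts.

**(i)** If a gate is entered in a region, that region's projection on $W$ contains at most one integer. Indeed, a middle piece confines $w$ to an interval of linearity. A mixture of near and far pieces forces $\gamma=0$, and hence $w=c$.

**(ii)** Give each term the score $0$, $1$ or $2$ according as it uses the piece $b-s$, a middle piece, or $s-b$. If two regions share a point that is not the center of a gate, their total scores at that gate differ by at most one. This holds because, for $w\ne c$, the $2q$ boundaries $s=b\pm i\gamma(w-c)$ are distinct, and at $w=c$ they meet only at the center.

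*The standard sequence.* Start at the initial region, and repeatedly pass the next gate of the lowest unfinished level. By Proposition 4, no region of this sequence has an entered gate, and all levels above the lowest unfinished one face closed bands.

If the next gate is at level $j$ and has center $(b,c)$, then

$$\psi_j=\sigma_jb-q\gamma(w-c).$$

Its slopes in $\Psi$ have absolute value at least $qM^{n-j}$. The higher levels contribute slopes of at most $2qM^{n-j}/(M-1)$ in total. The optimum of the region therefore lies at the center of this gate, and so belongs to the next region. Both versions of N$_r$ can follow the standard sequence for $r$ steps.

Let $R$ be a standard region. Let $R^*$ be the region $r$ steps later, and suppose it has an unfinished level. We show that $R^*$ is the unique best endpoint of a chain $R=R_0,\dots,R_r=R'$ of intersecting regions.

Fix a common point for each link of the chain. Say that the chain *traverses* a gate if its score changes from $0$ to $2q$, or conversely, between $R$ and $R'$. Since $2q>r$, fact (ii) shows that some common point must be the center of that gate. A point is the center of at most one gate, because different levels use different values of $c$. Hence

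$$\text{the chain traverses at most }r\text{ gates.} \tag{6}$$

*Comparison of progress.* Let $j$ and $j^*$ be the lowest unfinished levels of $R$ and $R^*$. Let $a$ be the number of gates still to be passed in the band faced by level $j$ in $R$.

If $a>r$, all $r$ standard steps take place in that band. Otherwise they pass its last $a$ gates, followed by the first $r-a$ gates of the band faced by level $j^*$ in $R^*$.

In either case, consider any nonboundary band faced in $R^*$, with the direction it has in $R^*$. More than $r$ of its gates are closed in $R$. By (6), $R'$ cannot have passed it. Applying this at the highest level where their progress differs shows that $R'$ cannot have greater progress than $R^*$. We may assume that their progress is equal.

Let $G$ be the next gate of $R^*$. Let $c^*$ be the $w$-coordinate of its center, and $\beta=\sigma_{j^*}b$ its signed height. At the optimum of $R^*$ we have $\psi_{j^*}=\beta$. The lower levels are finished in both regions. The higher levels can alter $\Psi$ by at most

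$$\sum_{l>j^*}2CM^{n-l}<\frac{2C}{M-1}M^{n-j^*}<\frac12M^{n-j^*}.$$

It therefore suffices to prove that, if $R'\ne R^*$,

$$\psi_{j^*}(w)\le\beta-\tfrac12\quad\text{throughout }R'. \tag{7}$$

If $R'$ has not passed some gate preceding $G$ in its band, then $\psi_{j^*}\le\beta-\Delta+E$, and (7) holds. In the remaining case, the chain traverses all $r$ gates that the standard sequence passes between $R$ and $R^*$. Its $r$ common points must then be exactly the centers of these gates, in some order.

*The remaining case.* Consecutive common points have different integer values of $w$. For gates at different levels this follows from the choice of $c$. Two gates at the same level whose centers lie in one region must be neighbors, and neighboring gates have different values of $c$.

By (i), none of $R_0,\dots,R_{r-1}$ has an entered gate. By (ii), every gate other than the $r$ traversed ones has the same status in $R_{r-1}$ as in $R$. In particular, $G$ is closed in $R_{r-1}$.

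If $R'$ has no entered gate, then (6) gives $R'=R^*$. Otherwise some gate is entered at the last link. Let $c$ be the value of $w$ at the last common point. The entered gate is at a different level from the gate centered at that point. It therefore uses a middle piece that is active at the integer $c$, and $c$ is not one of its breakpoints. Thus

$$|w-c|\le\tfrac12\quad\text{throughout }R'.$$

Moreover $c\ne c^*$, since the gate centered at the last common point either belongs to a level other than $j^*$ or immediately precedes $G$. So $|w-c^*|\ge\frac12$ throughout $R'$.

By (ii), at most one term of $G$ has left its near piece. Consequently

$$\psi_{j^*}(w)\le\beta-(q-1)\gamma(w-c^*)\le\beta-\tfrac12,$$

which proves (7).

*Counting.* Each iteration of N$_r$ thus advances exactly $r$ places along the standard sequence, as long as the region reached has an unfinished level. Every vector in $\{1,\dots,K\}^n$ is the progress of $q>r$ consecutive standard regions. The rule visits a region for each of these $K^n$ vectors. ■

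## 5. Summary

Table I collects the bounds. Birge's partitioning algorithm attains the largest possible order of growth in the number of scenarios, and so does best improvement within any fixed number of pivots. Searching all neighboring regions, to any fixed depth, saves at most a factor of order $k$ in the worst case. An improving path of length $O(k)$ nevertheless exists in every example.

**Table I.** Worst-case number of regions visited, for fixed $d\ge2$ and $r$.

| Rule | Lower bound | Upper bound | Recourse in the example |
|---|---|---|---|
| F (Birge) | $(2k)^d$ | $O(k^d)$ | simple |
| P$_r$ | $(2\lfloor k/(2r)\rfloor)^d$ | $O(k^d)$ | simple |
| A | $(2\lfloor k/2\rfloor)^{d-1}$ | $O(k^d)$ | simple, nondegenerate iterates |
| N$_r$ | $(2\lfloor k/(r+1)\rfloor)^{d-1}$ | $O(k^d)$ | general fixed, degenerate |

We have not closed the factor $k$ between the bounds for Rules A and N$_r$. The results concern the worst case of the stated rules, and do not address typical data or rules that use randomization or the history of the search.
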